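# Periodic Operation of Hydro-Electric Cascades with Uncontrolled Spillways: Optimality of the Daily Cycle Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control models of hydro-electric cascades often require the reservoirs to return to their initial volumes after one period of the price, say one day. We ask whether this requirement costs anything. With constant heads and gated spillways it never does. We construct a fixed cascade of 24 plants, with constant inflows, reversible turbines and uncontrolled spillways, for which the question is undecidable. No algorithm can tell, from a positive periodic step price with rational data, whether some longer cycle earns more per day than the best daily cycle. It is also undecidable whether a best cycle length exists. Both results hold for volume-dependent heads and for constant heads, and one uncontrolled spillway is enough. They follow from a theorem that realizes any compact rational piecewise linear dynamics as the day-to-day evolution of the optimal volumes in a suitable cascade. An example in which no periodic operation is optimal illustrates the method.

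## 1. Introduction

A cascade of hydro-electric plants earns its profit by storing water when energy is cheap and releasing it when energy is expensive. Since prices repeat from day to day, it is natural to plan a single day and to require that the volumes at its two ends coincide.

In this paper, we examine that requirement in the model of de Pinho, Ferreira and Smirnov [1], which continues the work in [2, 3]. The spillways in this model are uncontrolled, so a reservoir can spill only when it is full. Necessary conditions of optimality under the constraint $V(0)=V(T)$ are obtained in [1]. We ask two questions about the constraint itself. Can a cycle of several days earn more per day than every daily cycle? Is there always a best cycle length?

We have not found these questions treated for cascades, but related phenomena are known. Flatley, MacKay and Waterson [4, Sec. 5] point out that a daily price pattern need not bring an optimally operated store back to the same level each day. Colonius and Kliemann [5] study the approximation of infinite-time optima by periodic processes. Bousch and Mairesse [6] show that periodic optima may fail to exist for products of matrices, and Blondel and Tsitsiklis [7] prove an undecidability theorem for such products. Boldrin and Montrucchio [8] realize arbitrary smooth dynamics as optimal policies by designing the objective function. An uncontrolled spillway is a Skorokhod reflection, so the work closest to ours is that of Gamarnik and Katz [9]. They prove that stability of a Skorokhod problem from a given initial state is undecidable, by writing a counter machine into a reflection matrix with feedback.

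A cascade offers much less freedom. Its reflection matrix is triangular, water is conserved, and the form of the objective is dictated by physics. Moreover, we fix the cascade, and the only input is one scalar price shared by all plants. We prove that both questions are nevertheless undecidable. For one family of prices, the shortest cycle that beats the daily one is exactly one day longer than the running time of a given counter machine.

The proof uses the price as a program. The instant at which a reservoir starts to overflow depends on its content, and this allows two volumes to be compared. A closed chain of comparisons multiplies a volume by a rational number, and a variant of the comparison produces a logical alternative. An algebraic argument then cancels the effect of the variable heads exactly. We also use several standard tools: constant water values (compare the reference prices in [4]), the "big $M$" description of a union of polytopes, Hoffman's error bound [10], the encoding of a counter $n$ by $2^{-n}$ familiar from hybrid systems [11], and Kari's aperiodic multiplication by $2$ and $2/3$ [12].

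Sec. 2 states the problem. Sec. 3 describes the cascade and its programming. Sec. 4 contains the main results and an example, and Sec. 5 concludes. All longer proofs are collected in the Appendix.

## 2. Notation and problem statement

### 2.1 Notation

We write $e_1,\dots,e_N$ for the standard basis of $R^N$, $\langle\cdot,\cdot\rangle$ for the inner product, $|\cdot|$ for the maximum norm, and $b^+=\max\{b,0\}$. A rational polytope is a bounded set given by finitely many non-strict linear inequalities with rational coefficients.

### 2.2 Problem statement

Consider $N$ plants. Each plant $j<N$ discharges into one reservoir $i>j$. In that case we set $\mathcal Me_j=e_i$, and we put $\mathcal Me_N=0$. As in [1], a process consists of measurable bounded turbine flows $u$ and spills $s$, and absolutely continuous volumes $V$. It is *admissible* if

$$\dot V=A-(I-\mathcal M)(u+s),\tag{1}$$

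$$u\in[u^m,u^M],\quad V\in[V^m,V^M],\quad s\ge0,\quad s_i(V_i-V_i^M)=0.\tag{2}$$

The inflow vector $A$ is constant. The profit is

$$J=\int c(t)\,\big\langle (I-\mathcal M)u,\ h+S^{-1}V\big\rangle\,dt,\tag{3}$$

where $c$ is the price, $h$ lists the elevations, and $S$ is the diagonal matrix of base areas. We speak of *constant heads* when the term $S^{-1}V$ is omitted. Spillway $i$ is *gated* when the last condition in (2) is omitted for that index.

Let $c$ be bounded and $T$-periodic, and call the period a day. Set

$$\rho_k=\sup\Big\{\frac Jk:\ (u,V,s)\text{ admissible on }[0,kT],\ V(0)=V(kT)\Big\},\qquad \rho^*=\sup_{k\ge1}\rho_k .$$

The problem of [1] has the value $\rho_1$. Our questions are whether $\rho_1=\rho^*$, and whether $\rho_k=\rho^*$ for some $k$.

## 3. Preliminary results

### Cases in which one day suffices

Standard cutting and averaging arguments settle the simplest cases.

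**Lemma 1.** *We have $\rho_1=\rho^*$ in each of the following cases:*

1. *$N=1$;*
2. *the heads are constant and all spillways are gated;*
3. *the heads are constant, $(I-\mathcal M^*)h\ge0$, $c\ge0$, and every plant $j<N$ discharges directly into reservoir $N$.*

### The cascade

Let $N\ge18$. Plant 1 discharges into reservoir 2, and plants $2,\dots,N-1$ discharge into reservoir $N$. The topology therefore differs from case 3 by a single plant. Put

$$a=10-\frac2N,\qquad \omega=N^{-4},\qquad \sigma=\omega\sum_{j=3}^{N-1}(j-1).$$

Let $V^m=0$ and $S=\varepsilon^{-1}I$, where $\varepsilon>0$ will be small. The remaining data, together with auxiliary numbers $\theta_j$, are as follows.

| plant $j$ | $A_j$ | $u_j^m$ | $u_j^M$ | $V_j^M$ | $h_j$ | $\theta_j$ |
|---|---|---|---|---|---|---|
| $1$ | $5$ | $a+1-4N$ | $a-1$ | $20N$ | $3$ | $2$ |
| $2$ | $5$ | $0$ | $a$ | $8N-12$ | $2$ | $0$ |
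| $3,\dots,N-1$ | $0$ | $(j-1-N)\omega$ | $(j-1)\omega$ | $20N$ | $2$ | $2j-2$ |
| $N$ | $0$ | $a-\frac{\sigma}{N-1}$ | $a+\sigma+2$ | $20N$ | $1$ | $2N-2$ |

Each plant has a difference of elevations equal to one. Hence

$$J=\int c\sum_ju_j\,dt+\varepsilon Q,\qquad Q=\int c\,\langle(I-\mathcal M)u,V\rangle\,dt .$$

Define $p$ by $(I-\mathcal M^*)p=\theta$. Then $\langle p,\dot V\rangle=\langle p,A\rangle-\langle\theta,u+s\rangle$, so on $[0,T]$ we have

$$J+\langle p,V(T)-V(0)\rangle=\beta_0-L+\varepsilon Q.\tag{4}$$

Here $\beta_0$ does not depend on the process, and the *loss* $L\ge0$ is

$$L=\int_0^T\sum_j\Big(\max_{w\in[u_j^m,u_j^M]}(c-\theta_j)w-(c-\theta_j)u_j+\theta_js_j\Big)dt .$$

The loss vanishes exactly when $u_j=u_j^M$ for $c>\theta_j$, $u_j=u_j^m$ for $c<\theta_j$, and only reservoir 2 spills. At the price $\theta_j$, plant $j$ is free.

Call a process *nominal* if it starts with reservoir 2 full, has $L=0$, and satisfies (1)–(2) with all volume bounds other than $V_2\le V_2^M$ disregarded. For admissible and for nominal processes, the classical Skorokhod formula gives

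$$\int_0^ts_2=\max_{0\le t'\le t}\Big(V_2(0)-V_2^M+\int_0^{t'}(A_2+u_1+s_1-u_2)\Big)^+.\tag{5}$$

### Instructions

Set $V_2^0=V_2^M$ and $V_i^0=10N$ for $i\ne2$. Information will be stored in the deviation $x=V-V^0$, which belongs to $X=\{x:x_2=0\}$.

An *instruction* sends $x\in X$ to $x'\in X$, possibly using a real *transfer* $b$, provided a condition holds.

| instruction | $x'$ | condition |
|---|---|---|
| Wait, Open | $x$ | none |
| Test ($i\neq2$, $\zeta$ rational) | $x$ | $x_i\ge\zeta$, or $x_i\le\zeta$ (two versions) |
| $\mathrm{Mix}_j$ ($j\ne2,N$) | $x+b(e_N-e_j)$ | none |
| $\mathrm{Mix}'_1$ | $x+b(e_N-e_1)$ | none |
| Compare | $x+b(e_N-e_1)$ | $2x_N+b\ge0$ |
| Or | $x+b(e_N-e_1)$ | $2x_N+b^+\ge0$ |

In the first two rows we put $b=0$. A *block* is a step price on a bounded interval, with values in $\{1,\dots,2N-1\}$, rational length and rational switching times.

**Lemma 2.** *There is $\delta>0$ such that every instruction, with $|\zeta|\le\delta$ in the case of a Test, has a block with the following properties.*

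*(a) Every nominal process starting at $V^0+x$, $x\in X$, ends at $V^0+x'$ for some $|b|<1$. If it violates the volume bounds by at most $\Delta$, then the condition is violated by at most $2\Delta$.*

*(b) If $|x|,|b|\le\delta$ and the condition holds, then an admissible nominal process leads from $V^0+x$ to $V^0+x'$.*

*(c) On nominal processes, $Q$ is a constant plus a rational polynomial of degree at most two without constant term, called the* yield. *Its variables are $(x,b)$, or $(x,b,b^+)$ in the case of Or. The yields of Wait, Open and Test are linear, and $x_3,x_4$ have different coefficients in the yield of Wait. The quadratic parts for $\mathrm{Mix}_j$ ($j\ge3$), $\mathrm{Mix}_1$ and $\mathrm{Mix}_1'$ are, respectively,*

$$\theta_jb(x_j-x_N-b),\qquad 2b(x_1-b)+\kappa b^2,\qquad 2b(x_1-b)+\kappa'b^2,$$

*where $\kappa>1$ and $\kappa'<0$.*

*(d) The length, the successive prices and the yield of a Test do not depend on $\zeta$. Its switching times are rational affine functions of $\zeta$. The block of Open starts with the price $1$, held for two units of time.*

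### Programs

A *program* is a finite list of instructions. A *run* consists of an initial $x\in X$ and real transfers for which all conditions hold. No restriction on size is imposed. The yield of a run is the sum of the yields of its instructions.

We call reservoirs $3,\dots,9$ *work registers* and reservoirs $10,\dots,N-1$ *data registers*. Let $Y\subset X$ consist of the vectors supported on the data registers. A program is *plain* if it contains no Or and all its Tests have $\zeta=0$.

**Lemma 3.** *Let $i$ be a data register. Let $v$ be a rational vector with zero sum, supported on the data registers and registers $3,4$. There is a plain program which has exactly one run from each $x$ supported on these registers. This run is a rational linear function of $x$ and ends at $x+x_iv$.*

Consequently, for any rational linear form $\ell$ on $Y$, we can *load* $\ell$, that is, pass from $x\in Y$ to $x+\ell(x)(e_3-e_4)$. We can unload it in the same way. By loading, testing $x_3\ge0$ and unloading, we can test $\ell(x)\ge0$.

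Call a plain program *neutral* if it has exactly one run from each $x\in Y$, and this run is a rational linear function of $x$ and ends at $x$. The next lemma is what allows us to treat variable heads.

**Lemma 4.** *Every rational polynomial on $Y$ of degree at most two, without constant term, is the yield of a neutral program.*

Lemmas 1–4 are proved in the Appendix.

## 4. Optimality of periodic operation

Let $\mathcal R$ be a nonempty finite union of rational polytopes in $R^d\times R^d\times R\times[0,1]$. We read a point $(y,y',r,\alpha)\in\mathcal R$ as a move from $y$ to $y'$, with reward $r$, available for the parameter value $\alpha$.

**Theorem 5.** *Let $d\ge 1$ and $N=2d+16$. There are positive rationals $T,\eta,\gamma$ and, for each rational $\alpha\in[0,1]$, a block $c_\alpha$ on $[0,T]$ and an affine map $\iota=\iota_\alpha:R^d\to R^N$ with $|\iota y-\iota y'|\ge\eta|y-y'|$, with the following properties.*

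*The successive values of $c_\alpha$ do not depend on $\alpha$, and its switching times are rational affine functions of $\alpha$. For each $\varepsilon\in(0,\gamma]$ there is a number $\beta=\beta(\alpha,\varepsilon)$ such that, for the cascade of Sec. 3 on $[0,T]$:*

*(a) For each $(y,y',r,\alpha)\in\mathcal R$, some admissible process from $\iota y$ to $\iota y'$ satisfies*

$$J+\langle p,V(T)-V(0)\rangle=\beta+\varepsilon\eta r.$$

*(b) For each admissible process, some $(y,y',r,\alpha')\in\mathcal R$ satisfies*

$$J+\langle p,V(T)-V(0)\rangle\le\beta+\varepsilon\eta r-\gamma\big(|V(0)-\iota y|+|V(T)-\iota y'|+\eta|\alpha'-\alpha|\big).$$

*(c) If $y$ and $\tilde y$ are first components of points of $\mathcal R$, some admissible process leads from $\iota y$ to $\iota\tilde y$.*

*The same holds with constant heads for the price $c_\alpha+\varepsilon\chi$, where $\chi$ is the indicator of one fixed step of $c_\alpha$.*

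The proof is given in the Appendix. We record what the theorem says about $\rho_k$ when the price is extended periodically.

An *orbit* is a sequence of points $(y_i,y_i',r_i,\alpha)\in\mathcal R$ with $y_{i+1}=y_i'$. By (a), a closed orbit of length $k$ gives

$$k(\rho_k-\beta)\ge\varepsilon\eta\sum_i r_i.\tag{6}$$

For an arbitrary cyclic sequence of $k$ points $(y_i,y_i',r_i,\alpha_i)\in\mathcal R$, set $E_i=|y_i'-y_{i+1}|+|\alpha_i-\alpha|$. Summing (b) over $k$ days and using the triangle inequality, we obtain

$$k(\rho_k-\beta)\le\eta\max_{\mathcal R^k}\sum_i(\varepsilon r_i-\gamma E_i).\tag{7}$$

**Remark.** Suppose that $r=0$ on $\mathcal R$. By (6), (7) and compactness, $\rho_k\le\beta$, with equality exactly when a closed orbit of length $k$ exists. In that case, by (a) and (b), the volumes $V(iT)$ of the optimal $k$-day cycles are exactly the images of the closed orbits. If an infinite orbit exists, we can follow it for $k-1$ days and return by (c). This gives $\rho_k\ge\beta-O(1/k)$, and hence $\rho^*=\beta$.

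A *two-counter machine* has states $1,\dots,H$ and two nonnegative integer counters. It starts in state 1 and halts in state $H>1$. Each step is determined by the state and by which counters are zero. It selects a new state and changes each counter by at most one. By Minsky's theorem [13, Ch. 14], there is such a machine for which halting from the counters $(n,0)$ is an undecidable property of $n$. We fix that machine and state our main result.

**Theorem 6.** *There are a cascade of 24 plants with rational data and two families of periodic prices, indexed by $n\ge0$, with the following properties. The prices are step functions with values in $\{1,\dots,47\}$. Within each family, the period and the successive values are fixed, and the switching times are rational affine functions of $2^{-n}$.*

1. *In the first family, $\rho_1=\rho^*$ if the machine does not halt from $(n,0)$. If it halts after $m$ steps, then*
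$$\rho_1=\dots=\rho_m<\rho_{m+1}.$$
2. *In the second family, $\rho_k=\rho^*$ for some $k$ if and only if the machine halts from $(n,0)$.*

*Thus both questions of Sec. 2 are undecidable for this cascade. The same is true with constant heads, if one more rational value of the price is allowed.*

The proof, also in the Appendix, uses the last condition in (2) only for $i=2$. Both theorems therefore remain true when all other spillways are gated. With constant heads, gating this one remaining spillway gives $\rho_1=\rho^*$ for every price, by Lemma 1.

### Example

Take $d=1$, so that $N=18$. Let $\mathcal R$ consist of the points with

$$y,y'\in[1,3],\qquad y'=2y\ \text{ or }\ y'=\tfrac23y,\qquad r=\alpha=0.$$

Every $y\in[1,3]$ has a successor, so $\rho^*=\beta$ for the price $c_0$. For any cyclic sequence of $k$ points of $\mathcal R$ there is an integer $l$ such that

$$|k\log2-l\log3|=\Big|\sum_i(\log y_i'-\log y_{i+1})\Big|\le\sum_iE_i .$$

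Therefore (7) gives

$$\rho^*-\rho_k\ \ge\ \frac{\eta\gamma}{k}\,\min_{l\in\mathbb Z}|k\log2-l\log3|\ >\ 0\qquad\text{for every }k .$$

Every cycle of a whole number of days is thus beaten by another one. The value $\rho^*$ is the long-run daily profit of a nonperiodic process with $V(iT)=\iota y_i$, in which $\log_3y_i$ rotates modulo one by the irrational angle $\log_32$.

## 5. Conclusions

For cascades with uncontrolled spillways, the constraint $V(0)=V(T)$ can exclude the best periodic operation, and replacing $T$ by a multiple need not repair this. No algorithm recognizes either situation, even for one fixed cascade. In particular, no effectively checkable optimality conditions can characterize when the solution of the daily problem is optimal among cycles of all lengths.

These results concern exact optimality. Our prices switch very often, and the differences in profit are small. We make no claim about typical market data, and we do not know the least number of plants for which the questions become undecidable.

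## Appendix

*Proof of Lemma 1.* Take an admissible $kT$-periodic process with $k\ge2$.

In case 1, the function $V(t+T)-V(t)$ has zero mean, so it vanishes at some $t_0$. Cutting at $t_0$ and $t_0+T$ produces a one-day cycle and a $(k-1)$-day cycle with the same total profit. Induction gives $\rho_k\le\rho_1$.

In case 2, the constraints are convex and the profit is linear, so we average the $k$ translates of the process by multiples of $T$.

In case 3, let $j<N$. If $A_j>u_j^M$, periodicity forces $V_j\equiv V_j^M$. Otherwise $u_j+s_j=A_j\le u_j^M$ almost everywhere on $\{s_j>0\}$, so the spill can be sent through the turbine without reducing the profit. After this change, averaging preserves the last condition in (2) for all $j<N$. For the averaged process, $f=\dot V_N+s_N$ is $T$-periodic with nonnegative mean. Replace $V_N(t)$ by $V_N^M+\inf_{t'\le t}\int_{t'}^tf$. This is a periodic volume with net inflow $f$ and an uncontrolled spillway. It lies between $V_N(t)$ and $V_N^M$, and the profit is unchanged. $\Box$

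*Proof of Lemma 2.*

**Sweeps.** A *sweep* with durations $\tau=(\tau_1,\dots,\tau_N)$ holds the prices $1,3,\dots,2N-1$, in this order, for the times $\tau_1,\dots,\tau_N$. The *standard* sweep has $\tau=\mathbf 1=(1,\dots,1)$. At odd prices the nominal control is determined, and the table of data gives the following facts.

- For $j\ne2,N$, the volume $V_j$ increases at prices below $\theta_j$ and decreases at prices above it. Its net change over the standard sweep is zero. The net change of $\sum_iV_i$ is also zero.
- Apart from spill, $\dot V_2=6-4N$ at price 1, and $\dot V_2=4$ at the other odd prices. In the standard sweep, reservoir 2 is full again at $t^*=N-\frac12$ and then spills at rate 4.
- Apart from spill, $\dot V_N=-2$ at price $2N-1$, and $|\dot V_N|\le2N^{-2}$ at the other odd prices. At price $2N-3$ this rate is $\nu=\sigma N/(N-1)>0$.

The standard sweep therefore returns every volume to its initial value. The volume $V_N$ stays within $2/N$ of its initial value until $t=N-1$, when it equals that value. It then falls by 1 until $t^*$, and recovers.

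**Routes.** For sweeps that end with reservoir 2 full, the net change of $V$ is a rational linear function $D\tau\in X$, and $D\mathbf 1=0$. The map $D$ is onto $X$. Indeed, each of the coordinates $V_1,V_3,\dots,V_{N-1},\sum_iV_i$ is governed by one plant $j\neq2$. Moving time from the price $\theta_j-1$ to the price $\theta_j+1$ changes that coordinate alone.

Let $P=V^0+D\tau'$, with $\tau'$ rational and $0<P_i<20N$ for $i\ne2$. Then $n$ sweeps with durations $\lambda\mathbf 1+\tau'/n$ lead from $V^0$ to $P$, and $n$ sweeps with durations $\lambda\mathbf 1-\tau'/n$ lead back. Choose a small rational $\lambda>0$, and then a large $n$. Each sweep then ends with reservoir 2 full. The path stays near the segment $[V^0,P]$ and away from all bounds except $V_2^M$.

The same $\lambda$ and $n$ serve for all nearby $P$, with $\tau'$ affine in $P$. The two routes together spend the time $2n\lambda$ at each odd price.

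**Blocks.** Each block consists of a route to a point $P$, a *core* leading from $P$ to $P$, and the route back. Coordinates of $P$ that are not mentioned equal those of $V^0$. The routes are omitted if $P=V^0$.

The core of Wait is the standard sweep. The core of Open is the sweep with $\tau=2\cdot\mathbf 1$, during which $V_2$ just reaches zero.

The core of a Test consists of two sweeps, with $\tau_N=5/4$ and then $\tau_N=3/4$, all other durations being 1. By the facts above, each $V_i$, $i\ne2$, goes both above and below its initial value. For the test $x_i\ge\zeta$, choose $P_i$ so that the minimum of $V_i$ on the core is $-\zeta$. For the test $x_i\le\zeta$, make the maximum $20N-\zeta$. For small $\zeta$ we have $0<P_i<20N$.

The core of $\mathrm{Mix}_j$ is the standard sweep, with the price changed to $\theta_j$ on the *window* $|t-\theta_j/2|\le1/(4N)$. This frees plant $j$ in the window and does not affect the other nominal controls. The remaining instructions use the core of $\mathrm{Mix}_1$ as follows.

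- For $\mathrm{Mix}_1'$, exchange the last two prices.
- For Compare, keep the core and take $P_N=1$.
- For Or, use the price $2N-1$ on $[t^*-1,t^*]$ and the price $2N-3$ on the rest of $[N-2,N]$. Take $P_N=2+\nu/2$.

These rearrangements change neither $V_2(\cdot)$ nor the final state.

Let $(\bar u,\bar V)$ be the nominal process from $V^0$ for the block before the window is inserted. It remains nominal afterwards. On each core, $|\bar V_i-P_i|<8N$ for $i\ne2$.

**Parts (a) and (b).** Without a window, $V=\bar V+x$. In a Test, the relevant extreme value of $V_i$ on the core is therefore $x_i-\zeta$ or $20N+x_i-\zeta$.

With a window, put $b=\int(u_j-\bar u_j)\,dt$. Then $|b|\le(u_j^M-u_j^m)/(4N)<1$. No spill occurs in the window, and at its end $V-\bar V=x+b(\mathcal Me_j-e_j)$. For $j\ge3$, this difference persists and equals $x'$.

For $j=1$, measure time from the start of the core. By (5), the volume spilled up to time $t$ is $(b+4(t-t^*))^+$. After the window we thus have

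$$V-\bar V=x+b(e_2-e_1)+\psi(t)(e_N-e_2),\qquad \psi(t)=(b+4(t-t^*))^+-4(t-t^*)^+.\tag{8}$$

At $t=N$ this equals $x'$.

In Compare, for $|t-t^*|\le\frac12$,

$$V_N(t)=x_N-2(t-t^*)+(b+4(t-t^*))^+ .$$

The minimum of this function is $x_N+b/2$. In Or, the same formula holds for $t\le t^*$, and $V_N$ increases afterwards, so the minimum is $x_N+b^+/2$. This proves (a).

Any small $b$ is obtained by moving the switch of $u_j$ inside the window. Then $|V-\bar V|=O(\delta)$. The path $\bar V$ stays away from the bounds, with three exceptions. The first is the bound $V_2^M$, which all nominal processes respect. The second is the lower bound of reservoir 2 in Open, where $V_2=\bar V_2$. The third occurs at the extreme values just computed, which respect the bounds exactly when the condition holds. This proves (b).

**Parts (c) and (d).** Put $\phi=(I-\mathcal M)\bar u$. Outside the window, the integrand of $Q-\bar Q$ is $c\langle\phi,V-\bar V\rangle$. For a block without a window, the yield is therefore $\langle\int c\phi\,dt,x\rangle$. It depends only on the total time spent at each price. Together with the construction of the blocks, this gives (d).

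For Wait and $3\le j<N$, the coefficient of $x_j$ is $\omega N(j-1)(N-j+1)$. Its values for $j=3$ and $j=4$ differ.

In a window, the contribution to $Q$ is $\theta_j\int\langle A-\dot V,V\rangle\,dt$. Our inflows satisfy $\langle A,\mathcal Me_j-e_j\rangle=0$ for $j\neq 2,N$. Hence $\langle A,V-\bar V\rangle=\langle A,x\rangle$ throughout the window, whatever the control. The term $\int\langle\dot V,V\rangle\,dt$ depends only on the end points. The window thus contributes a rational polynomial in $(x,b)$ with quadratic part

$$\theta_jb\,\big(x_j-\langle x,\mathcal Me_j\rangle-b\big).$$

For $j=1$ we have $\langle x,\mathcal Me_1\rangle=x_2=0$, and (8) supplies one more nonlinear term. With $f=c(\phi_N-\phi_2)$, it is

$$\int_0^Nf\psi\,dt=b\int_{t^*}^Nf\,dt+\frac{f_-}{8}(b^+)^2+\frac{f_+}{8}(b^+-b)^2 ,$$

where $f_-$ and $f_+$ are the values of $f$ just before and just after $t^*$. At price $2N-1$ we have $f=2N-1$. At price $2N-3$ we have $f=-(2N-3)(1+\nu)$. Except in Or, $f_-=f_+$, and the last two terms add up to $f_+b^2/8$. Hence $\kappa=(2N-1)/8>1$ and $\kappa'=-(2N-3)(1+\nu)/8<0$. $\Box$

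*Proof of Lemma 3.* An equality is tested by two Tests. To *pour* $j$ into $N$, apply $\mathrm{Mix}_j$ and test $x_j=0$. To pour $N$ into $j$, apply $\mathrm{Mix}_j$ and test $x_N=0$. When $x_N=0$, these operations combine to pour $j$ into $k$, which adds $x_j$ to $x_k$ and sets $x_j$ to zero. Also, $\mathrm{Mix}_j$, $\mathrm{Mix}_k$ and the test $x_N=0$ make a *free transfer* of an arbitrary real amount from $j$ to $k$.

Suppose that $x_1=x_N=0$. For distinct registers $j,k$, define $\mathrm{Flip}(j,k)$ as follows: pour $j$ into $N$, apply Compare, pour $N$ into $j$, and pour 1 into $k$. If initially $x_j=w$, then Compare permits exactly the transfers $b=-2w+g$ with a slack $g\ge0$. Thus Flip replaces $x_j$ by $-w+g$, adds $2w-g$ to $x_k$, and leaves $x_1=x_N=0$.

We remove the slacks by closing a chain of Flips. Write a positive integer multiple of $v+e_i-e_5$ as

$$v'=\sum_{k=1}^m(e_{i_k}-e_{j_k}),$$

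where $i_k,j_k$ are registers other than $6,\dots,9$. By a free transfer, create $(x_6,x_9)=(w_0,-w_0)$. Then, for $k=1,\dots,m$:

1. apply $\mathrm{Flip}(6,i_k)$, with slack $g_k$;
2. create $(x_7,x_8)=(-w_k,w_k)$ and apply $\mathrm{Flip}(7,j_k)$, with slack $g_k'$;
3. pour 7 into 6, test $x_6=0$, and pour 8 into 6.

Finally, pour 9 into 6 and test $x_6=0$. The tests on $x_6$ say that

$$w_k=w_{k-1}-g_k-g_k',\qquad w_m=w_0 .$$

They hold exactly when all slacks vanish and all $w_k$ equal $w_0$. This program therefore adds $2w_0v'$ to the state, where $w_0$ is arbitrary and determines the run.

Precede it by pouring $i$ into 5, and follow it by the test $x_5=0$. This test forces $2w_0v'=x_i(v+e_i-e_5)$. The run is now unique and linear in $x$, and it ends at $x+x_iv$. $\Box$

*Proof of Lemma 4.* Let $\mathcal P$ be the rational vector space of the polynomials in question. Let $G\subset\mathcal P$ be the set of yields of neutral programs. Concatenation shows that $G$ is closed under addition. We use two families of neutral programs.

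First, load $\ell$, apply Wait $n$ times, and unload. If $\langle m,x\rangle$ is the yield of Wait, the total yield is

$$f_\ell+n\big(\langle m,x\rangle+(m_3-m_4)\ell(x)\big),$$

where $f_\ell$ comes from loading and unloading. Since $m_3\ne m_4$, the expression in parentheses can be any rational linear form on $Y$.

Second, load $\ell$, repeat $n$ times the four pours $3\to N\to1\to N\to3$, and unload. By Lemma 2(c), the quadratic parts for these pours are $0$, $(\kappa-2)\ell^2$, $\kappa\ell^2$ and $0$. The total yield is

$$f_\ell+n\big(2(\kappa-1)\ell^2+\text{a linear form}\big).$$

Using $\mathrm{Mix}_1'$ instead of $\mathrm{Mix}_1$ in these pours replaces $\kappa-1>0$ by $\kappa'-1<0$.

Consider a real linear functional that is nonnegative on $G$. Letting $n\to\infty$ in the first family shows that it vanishes on linear forms. The second family then shows that it vanishes on all squares $\ell^2$, so it is zero. Consequently, the convex cone generated by $G$ is the whole real span of $\mathcal P$.

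Let $f\in G$. By Carathéodory's theorem, $-f$ is a nonnegative combination of linearly independent elements of $G$, and the coefficients are necessarily rational. Hence $-kf\in G$ for some integer $k\ge1$, and $-f=(k-1)f+(-kf)\in G$. Thus $G$ is a group.

Taking differences in the two families, we find that $G$ contains all rational linear forms and all polynomials $2(\kappa-1)\ell^2$. Since $\frac jk\ell^2=jk(\ell/k)^2$, it contains all rational multiples of squares. Therefore $G=\mathcal P$. $\Box$

*Proof of Theorem 5.*

**The program.** Write $\mathcal R=P_1\cup\dots\cup P_m$. Each $P_k$ is given by rational inequalities $\ell(w)+g\ge0$ in $w=(y,y',r,\alpha')$. Choose an integer $M$ such that $\ell(w)+g+M\ge0$ on $\mathcal R$ for all these inequalities.

There are $2d+6$ data registers. Of these, $2d+2$ hold a vector $\hat w=(\hat y,\hat y',\hat r,\hat\alpha)$. The others hold a unit $\mu$, a bit $\xi$, a counter $\pi$, and a ballast. To *guess* an empty register is to make a free transfer to it from the ballast. Consider the following program, in which $\eta>0$ is still to be chosen.

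1. Apply Open. Test $\mu=\eta$. Test that all coordinates $x_i$, $i\ne2$, other than $\hat y,\hat\alpha,\mu$ and the ballast are zero. Then test $\sum_ix_i=0$.
2. Guess $\hat y'$ and $\hat r$.
3. For $k=1,\dots,m$: guess $\xi$; check that $\xi\in\{0,\mu\}$; test $\ell(\hat w)+g\mu+M(\mu-\xi)\ge0$ for each inequality of $P_k$; pour $\xi$ into $\pi$.
4. Test $\pi=\mu$. Pour $\pi,\hat r,\hat y$ into the ballast. Pour each coordinate of $\hat y'$ into the corresponding coordinate of $\hat y$.

The check in step 3 is made as follows. Test $0\le\xi\le\mu$. Using Lemma 3, make $x_3=-\xi$ and $x_4=3\xi-\mu$ at the expense of the ballast. Pour 4 into 1, pour 3 into $N$, apply Or, and test $x_1=0$. Then pour $N$ into the ballast, which restores the state.

The test $x_1=0$ forces $b=3\xi-\mu$, so the condition of Or reads $(3\xi-\mu)^+\ge2\xi$. On $[0,\mu]$ this holds exactly for $\xi=0$ and $\xi=\mu$. In both cases $b^+=2\xi$.

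In a run, $\xi=\eta$ for exactly one $k$, and then $\hat w=\eta w$ with $w\in P_k$. Conversely, each pair $(k,w)$ with $w\in P_k$ gives a run. Let $\iota_\alpha y-V^0\in Y$ have $\hat y=\eta y$, $\hat\alpha=\eta\alpha$ and $\mu=\eta$, with the ballast making the sum zero and all other entries zero. The run leads from $\iota_{\alpha'}y-V^0$ to $\iota_{\alpha'}y'-V^0$.

**Cancelling the yield.** In a run, each operation listed in steps 1–4 starts and ends in $Y$. Its states and transfers, including $b^+$ in Or, are rational linear functions of its initial state or, for a guess, of its final state. Its yield is therefore a polynomial as in Lemma 4, evaluated at that state. By Lemma 2(d), this polynomial does not depend on $\eta$.

Insert, before or after each operation, a neutral program with the opposite yield. For Open and the coordinate tests in step 1, which do not change the state, make the insertion after the last of these tests. After step 2, insert one more neutral program, with yield $\hat r$. Every run now has total yield $\eta r$.

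For each $k$, the run is $\eta$ times an affine function of $w$ that does not depend on $\eta$. We can therefore fix a rational $\eta\le\delta$ such that all states and transfers of all runs are bounded by $\delta$. We also require $|\iota y-\iota\tilde y|\le\omega$ for all $y,\tilde y$ as in (c).

Call the resulting program $\Pi$. Append the test $\hat\alpha=\eta\alpha$, and precede it by a neutral program cancelling its yield. This neutral program does not depend on $\alpha$, and we count it as part of $\Pi$. Let $c_\alpha$ be the concatenation of all the blocks. Its dependence on $\alpha$ is as claimed, by Lemma 2(d). Let $q_0$ be the sum of the constants from Lemma 2(c), and put $\beta=\beta_0+\varepsilon q_0$.

**Parts (a) and (c).** By Lemma 2(b), a run with $\alpha'=\alpha$ is realized by an admissible process with $L=0$ and $Q=q_0+\eta r$. Now (4) gives (a).

For (c), take $u_1=5$, $u_2=a$, $s_2=2/N$, $u_N=10$, and $u_j=(\iota y-\iota\tilde y)_j/T$ for $3\le j<N$, with no other spill. The latter flows have zero sum and absolute values at most $\omega$. The process is admissible and follows the segment from $\iota y$ to $\iota\tilde y$.

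**Part (b).** Take an admissible process with loss $L$. Below, $K$ denotes constants independent of the process, of $\alpha$ and of $\varepsilon$.

Define $\tilde u$ by giving $u_j$ its nominal value wherever $c\ne\theta_j$. Since the prices and the $\theta_j$ are integers,

$$\sum_j\|u_j-\tilde u_j\|_{L_1}+\sum_{j\ne2}\|s_j\|_{L_1}\le L .$$

The first two units of time have price 1, so

$$0\le V_2(2)\le V_2(0)-(8N-12)+L.$$

Hence $V_2^M-V_2(0)\le L$. Let $\tilde V$ be the nominal trajectory with control $\tilde u$, starting from $V(0)$ with reservoir 2 filled up. By (1) and (5),

$$\max_t|V-\tilde V|\le KL,\qquad |Q-\tilde Q|\le KL .$$

Let $Z$ list the initial deviation and the transfers of this nominal process. It lies in a fixed bounded set. By Lemma 2(a), $Z$ violates each condition of $\Pi$, and the appended test, by at most $KL$.

The condition of Or is $\max\{2x_N,2x_N+b\}\ge0$. The set of runs of $\Pi$ is therefore the union of the solution sets of finitely many systems of linear inequalities, none of which depends on $\alpha$. One of these systems is violated by $Z$ by at most $KL$.

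Hoffman's theorem [10] states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. If our system is consistent, there is thus a run within $KL$ of $Z$. If it is inconsistent, its largest violation has a positive lower bound on our bounded set. Then $L$ has a positive lower bound too, and any fixed run lies within $KL$ of $Z$.

Let $(y,y',r,\alpha')\in\mathcal R$ correspond to this run. The states and the total yield are Lipschitz functions of $Z$ on bounded sets. Using also the appended test, we obtain, with a single constant $K$,

$$|Q-q_0-\eta r|\le KL,\qquad |V(0)-\iota_\alpha y|+|V(T)-\iota_\alpha y'|+\eta|\alpha'-\alpha|\le KL .$$

Choose a positive rational $\gamma<\min\{1/(2K),1/(20N)\}$, where the second bound keeps all heads positive. For $\varepsilon\le\gamma$, the right side of (4) is at most $\beta+\varepsilon\eta r-L/2$. This proves (b).

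**Constant heads.** Let $\chi$ be the indicator of the window in which the register $\hat r$ is emptied in step 4. For constant heads and the price $c_\alpha+\varepsilon\chi$, identity (4) holds with $L$ computed from $c_\alpha$ and with $Q$ replaced by $\int\chi\sum_ju_j\,dt$. On nominal processes, this integral is a constant plus the transfer in that window. On runs, that transfer is $\eta r$. The preceding argument applies with this new constant in place of $q_0$. $\Box$

*Proof of Theorem 6.* Encode a configuration with state $q$ and counters $n_1,n_2$ by $v=(q,2^{-n_1},2^{-n_2})$. Consider the boxes $\{q\}\times I_1\times I_2$, where each $I_j$ is $\{1\}$ or $[0,\frac12]$. Distinct boxes are at distance at least $\frac12$. On each box with $q\ne H$, a step of the machine is given by a rational affine map $F$ with Lipschitz constant at most 2.

We apply Theorem 5 with $d=4$, $y=(v,z)$ and $\alpha=2^{-n}$ to two sets $\mathcal R$, neither of which depends on $n$. Fix a rational $\varepsilon>0$ with $\varepsilon\le\gamma/3$ for both sets. This fixes one cascade with $N=24$.

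**Part 1.** Let $\mathcal R$ consist of the following points $(y,y',r,\alpha')$, where $z,\alpha'\in[0,1]$:

- *steps:* $v$ lies in a box with $q\ne H$, $y'=(Fv,z/2)$, $r=0$;
- *restarts:* $v$ lies in a box with $q=H$, $y'=(1,\alpha',1,1)$, $r=z$;
- *idle moves:* $y=y'=0$, $r=0$.

We regard $v=0$ as one more box. The idle move and (6) give $\rho_k\ge\beta$ for all $k$. If the machine halts after $m$ steps, there is a closed orbit of length $m+1$ with total reward $2^{-m}$, so $\rho_{m+1}>\beta$.

It remains to prove that $\rho_k\le\beta$ whenever the machine has not halted after $k-1$ steps. Take a cyclic sequence of $k$ points of $\mathcal R$. If it has no restart, its total reward is zero. Otherwise, consider two consecutive restarts, numbered $0$ and $l$ with $1\le l\le k$, and put $E=E_0+\dots+E_{l-1}$. Since $z_1\le1$ and $z_{i+1}\le z_i/2+E_i$ for $1\le i<l$, we have

$$r_l=z_l\le2^{1-l}+E .$$

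Suppose that $E<2^{-l}$. We claim that, for $1\le i\le l$, the distance from $v_i$ to the true configuration after $i-1$ steps is at most

$$2^{i-1}(E_0+\dots+E_{i-1})<\tfrac12 .$$

For $i=1$ this follows from the definition of $E_0$. If it holds for $i<l$, then the two points lie in the same box. The same affine map acts on both, and the claim follows for $i+1$.

Taking $i=l$, we find that the true configuration after $l-1\le k-1$ steps lies in a halting box, a contradiction. Hence $E\ge2^{-l}$, and so $r_l\le3E$. Summing over the restarts gives $\sum r_i\le3\sum E_i$. Now (7) yields $\rho_k\le\beta$.

**Part 2.** Let $r=0$, $z\in[1,3]$ and $\alpha'\in[0,1]$. The steps are now $y'=(Fv,z')$, with $z'\in\{2z,\frac23z\}\cap[1,3]$. The restarts still lead from the halting boxes to $(1,\alpha',1,1)$, and there is no idle move.

An infinite orbit starts at $(1,\alpha,1,1)$, whether or not the machine halts. By the Remark in Sec. 4, $\rho^*=\beta$, and some $\rho_k$ equals $\rho^*$ exactly when a closed orbit exists.

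If the machine halts, its computation followed by a restart is a closed orbit. Conversely, every closed orbit contains a restart, because $2^k\ne3^l$ for $k\ge1$. From one restart to the next, the orbit follows the computation from the counters $(n,0)$, which therefore halts.

In both parts the price is computable from $n$, so undecidability follows from Minsky's theorem. The version with constant heads follows from the last assertion of Theorem 5. $\Box$
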